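# A short proof of Ferrari's integral equation for the free-boundary of irreversible investment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari [*Ann. Appl. Probab.* **25** (2015) 150–176] characterized the free-boundary of an infinite horizon irreversible investment problem, driven by a regular one-dimensional diffusion, as the unique positive nondecreasing solution of an integral equation. We give a short proof, based on the strong Markov property applied to the resolvent of a truncated marginal profit. As in the original, the profit is strictly concave in capacity and satisfies Inada-type conditions, and the marginal profit is nondecreasing in the shock. The diffusion is killed if it reaches the lower endpoint of its state space. The upper endpoint is inaccessible, as it must be for the equation to have a solution. The proof also shows that the boundary is continuous, and it needs neither the Yamada–Watanabe conditions nor the integrability hypothesis on the marginal profit.

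*AMS subject classifications.* 60G40, 93E20, 60J60.

*Key words.* Integral equation, free-boundary, irreversible investment, optimal stopping, one-dimensional diffusion, resolvent.

## 1. Introduction

This paper concerns a firm that observes a diffusion $X$ on $(\underline x,\overline x)$ and chooses a nondecreasing investment process $\nu$ to maximize
$$
\mathbb E_x\Big\{\int_0^\infty e^{-rt}\pi\big(X(t),c+\nu(t)\big)\,dt-\int_0^\infty e^{-rt}\,d\nu(t)\Big\}.
$$
Deciding when to install the marginal unit of capacity is an optimal stopping problem [2], and its free-boundary $b$ governs the investment policy. The main theorem of Ferrari [8, Theorem 3.11] states that, under the hypotheses recalled in Section 2, $b$ is the only positive nondecreasing solution of
$$
\psi(x)\int_x^{\overline x}\Big(\int_{\underline x}^z\pi_c\big(y,b(z)\big)\psi(y)\,m(dy)\Big)\frac{s(dz)}{\psi^2(z)}=1,\qquad x\in(\underline x,\overline x).\tag{1.1}
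$$
Here $\pi_c$ is the marginal profit, $s$ and $m$ are the scale and speed measures of $X$, and $\psi$ is its increasing fundamental solution at rate $r$.

The proof in [8] constructs a base capacity process from the representation theorem of Bank and El Karoui [4], establishes its path regularity, and identifies it with $b(X)$. It also uses a comparison theorem for stochastic differential equations and the joint law of $X$ and its maximum at an exponential time.

We start instead from the root $c=\hat b(a)$ of the scalar equation
$$
\int_{\underline x}^a\pi_c(y,c)\psi(y)\,m(dy)=\frac{\psi'(a)}{s'(a)}.\tag{1.2}
$$
Replace the marginal profit $\pi_c(\cdot,\hat b(a))$ by the constant $r$ above the level $a$. The resolvent of this bounded function is at most $1$ everywhere and equals $1$ at $a$. These two facts and the strong Markov property give both $b\ge\hat b$ and $b\le\hat b$. Equation (1.1) is then the integrated form of (1.2), and uniqueness follows by differentiation.

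Conditions of the form (1.2) are known in optimal stopping. Christensen, Salminen and Ta [6, Proposition 2.12 and Lemma 2.13] obtain one from the joint law mentioned above and a verification theorem for expected suprema. Crocce and Mordecki [7, Theorem 3.3] obtain one from Dynkin's characterization of the value function and the Riesz representation. Their splitting of a measure at the optimal threshold is the closest precursor of our truncation. Related formulas for indices and stopping signals appear in [11] and [3].

For Lévy processes, Ferrari and Salminen [9, Theorem 3.3] reduce the analogue of (1.1) to a scalar equation with a continuous monotone root, which they identify with the boundary through [4]. Our Lemma 3.1 is the diffusion counterpart of their analysis of that root. Alvarez and Matomäki [1, Section 3.3] invert the outer integral in (1.1) by differentiation, as we do.

Our contribution is the direct identification of the root with the free-boundary. It requires no candidate value function, no theory of excessive functions or optimal stopping, and no law of the maximum.

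Section 2 states the problem and the textbook facts we use. Section 3 proves the theorem and then recovers the base capacity process as a corollary. Section 4 derives the explicit boundaries of [8].

## 2. The investment problem and its free-boundary

Let $\mathcal I=(\underline x,\overline x)$ with $-\infty\le\underline x<\overline x\le\infty$, and fix $r>0$. On a filtered probability space satisfying the usual conditions, let $X$ solve
$$
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t)
$$
up to its exit time $\zeta$ from $\mathcal I$, with $X(0)=x$ under $\mathbb P_x$. The coefficients are Borel, $\sigma>0$, and $(1+|\mu|)/\sigma^2$ is locally integrable on $\mathcal I$. The solution is then unique in law and is a regular diffusion; in particular it is strong Markov [12, Section 5.5]. These conditions follow from those in [8].

At time $\zeta$ the process is killed, and every function of $X(t)$ is set to zero for $t\ge\zeta$. This convention matters only when $\zeta$ can be finite. It agrees with the CEV computations in [8] (see Section 4).

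**Assumption 2.1.** $X$ does not reach $\overline x$ in finite time.

This is tacit in [8]. Remark 3.4 shows that it is necessary for the conclusion.

**Assumption 2.2.**

1. For each $x$, the function $\pi(x,\cdot)$ is strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$. Its derivative satisfies $\lim_{c\downarrow0}\pi_c(x,c)=\infty$ and $\lim_{c\uparrow\infty}\pi_c(x,c)=\kappa$, where $0\le\kappa<r$.
2. For each $c>0$, the function $\pi_c(\cdot,c)$ is nondecreasing.

These conditions are contained in Assumptions 2.1(1), 3.3 and 3.6 of [8].

For $x\in\mathcal I$, $c>0$ and a stopping time $\tau$, put
$$
J(x,c;\tau)=\mathbb E_x\Big\{\int_0^\tau e^{-rt}\pi_c(X(t),c)\,dt+e^{-r\tau}\Big\},
$$
with $e^{-r\tau}=0$ on $\{\tau=\infty\}$. The value function and the free-boundary are
$$
v(x,c)=\inf_\tau J(x,c;\tau),\qquad b(x)=\sup\{c>0: v(x,c)=1\}.
$$
Taking $\tau=0$ shows that $v\le1$. Restricting to finite stopping times does not change $v$, since $J(x,c;\tau\wedge n)\to J(x,c;\tau)$.

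The scale density is $s'(x)=\exp(-\int^x2\mu/\sigma^2)$, and $s(dx)=s'(x)\,dx$, $m(dx)=2\,dx/(\sigma^2(x)s'(x))$. Let $T_a$ be the hitting time of $a$. For Borel $g\ge0$, define the resolvent
$$
Rg(x)=\mathbb E_x\int_0^\infty e^{-rt}g(X(t))\,dt .
$$
By the strong Markov property, every stopping time $\tau$ satisfies
$$
Rg(x)=\mathbb E_x\Big\{\int_0^\tau e^{-rt}g(X(t))\,dt+e^{-r\tau}Rg(X(\tau))\Big\}.\tag{2.1}
$$

We use the following classical facts ([5, Part I, Chapter II], [10, Chapter 4]). The equation $\frac12\sigma^2u''+\mu u'=ru$ has positive $C^1$ solutions $\psi$ (increasing) and $\varphi$ (decreasing), normalized by $\psi'\varphi-\psi\varphi'=s'$, such that
$$
\mathbb E_x e^{-rT_a}=\frac{\psi(x)}{\psi(a)}\quad(x\le a),\qquad Rg(x)=\int_{\mathcal I}\psi(x\wedge y)\varphi(x\vee y)g(y)\,m(dy).\tag{2.2}
$$
Set $q=\psi'/s'\ge0$. The differential equation for $\psi$ reads $dq=r\psi\,dm$, so
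$$
q(z)-q(x)=r\int_x^z\psi\,dm,\qquad 0<r\int_{\underline x}^z\psi\,dm\le q(z).\tag{2.3}
$$

Finally, write $K$ for the outer integral in (1.1):
$$
KH(x)=\psi(x)\int_x^{\overline x}H(z)\,\frac{s(dz)}{\psi^2(z)} .
$$

**Lemma 2.3.** *Under Assumption 2.1, $Kq\equiv1$. Moreover, $Rg=KG$ for every Borel $g\ge0$, where $G(z)=\int_{\underline x}^zg\psi\,dm$.*

*Proof.* As $a\uparrow\overline x$ we have $T_a\uparrow\infty$, so $\psi(a)\to\infty$ by (2.2). Thus $1/\psi$ and $\varphi/\psi$ both vanish at $\overline x$. Their derivatives are $-qs'/\psi^2$ and $-s'/\psi^2$. Integrating the first gives $Kq\equiv1$. Integrating the second gives
$$
\psi(x\wedge y)\varphi(x\vee y)=\psi(x)\psi(y)\int_{x\vee y}^{\overline x}\frac{s(dz)}{\psi^2(z)} .
$$
Insert this in (2.2) and apply Tonelli's theorem. ∎

## 3. The scalar equation and the integral equation for the free-boundary

Equation (1.2) reads $\Phi(a,c)=0$, where
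$$
\Phi(x,c)=\int_{\underline x}^x\pi_c(y,c)\psi(y)\,m(dy)-q(x).
$$
This is finite by (2.3), because $0<\pi_c(y,c)\le\pi_c(x,c)$ for $y\le x$.

**Lemma 3.1.** *Under Assumption 2.2, $\Phi(x,\cdot)$ is strictly decreasing and has a unique zero $\hat b(x)\in(0,\infty)$. The function $\hat b$ is nondecreasing and continuous, and $\pi_c(x,\hat b(x))\ge r$.*

*Proof.* The function $\Phi(x,\cdot)$ is continuous and strictly decreasing, because each $\pi_c(y,\cdot)$ is. By monotone and dominated convergence, its limits at $0$ and $\infty$ are $+\infty$ and $\kappa\int_{\underline x}^x\psi\,dm-q(x)$. The latter is negative by (2.3), which gives the zero.

For $c=\hat b(x)$ we have
$$
r\int_{\underline x}^x\psi\,dm\le q(x)=\int_{\underline x}^x\pi_c(\cdot,c)\,\psi\,dm\le\pi_c(x,c)\int_{\underline x}^x\psi\,dm,
$$
so $\pi_c(x,c)\ge r$. Hence, for $z>x$,
$$
\Phi(z,c)=\int_x^z\big(\pi_c(\cdot,c)-r\big)\psi\,dm\ge0,
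$$
that is, $\hat b(z)\ge\hat b(x)$.

For every $c>0$ the function $\Phi(\cdot,c)$ is continuous. So the sets $\{\hat b>c\}=\{\Phi(\cdot,c)>0\}$ and $\{\hat b<c\}=\{\Phi(\cdot,c)<0\}$ are open, and $\hat b$ is continuous. ∎

The next proposition is the key step. With capacity $\hat b(a)$, a firm at $a$ gains nothing by waiting, and a firm below $a$ loses nothing by waiting until $T_a$.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, for every $a\in\mathcal I$:*

(i) *$J(a,\hat b(a);\tau)\ge1$ for every stopping time $\tau$;*

(ii) *$J(x,\hat b(a);T_a)\le1$ for every $x<a$.*

*Proof.* Put $c=\hat b(a)$ and
$$
g(y)=\begin{cases}\pi_c(y,c),&y\le a,\\ r,&y>a.\end{cases}
$$
Then $g$ is bounded, and $g\le\pi_c(\cdot,c)$ because $\pi_c(a,c)\ge r$. By (2.3),
$$
\int_{\underline x}^zg\psi\,dm=q(z)+\Phi(z\wedge a,c).
$$
The last term is zero for $z\ge a$. It is nonpositive for $z<a$, because $\hat b(z)\le c$. Lemma 2.3 therefore gives
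$$
Rg\le1\ \text{ on }\mathcal I,\qquad Rg(a)=1 .
$$

For (i), apply (2.1) at the point $a$. Since $g\le\pi_c(\cdot,c)$ and $Rg\le1$, we get $1=Rg(a)\le J(a,c;\tau)$.

For (ii), apply (2.1) at $x$ with $\tau=T_a$. Since $g(X(t))=\pi_c(X(t),c)$ for $t<T_a$ and $Rg(a)=1$, we get $J(x,c;T_a)=Rg(x)\le1$. ∎

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, the free-boundary $b$ is the unique positive nondecreasing solution of (1.1). Moreover $b=\hat b$; in particular, $b$ is continuous.*

*Proof.* *Identification.* If $c\le\hat b(x)$, then Proposition 3.2(i) gives $J(x,c;\tau)\ge J(x,\hat b(x);\tau)\ge1$ for all $\tau$, so $v(x,c)=1$. If $c>\hat b(x)$, use continuity to choose $a>x$ with $\hat b(a)<c$. Since $T_a\wedge\zeta>0$ and $\pi_c(y,\cdot)$ is strictly decreasing, Proposition 3.2(ii) gives
$$
v(x,c)\le J(x,c;T_a)<J(x,\hat b(a);T_a)\le1 .
$$
Thus $b=\hat b$, which is positive, nondecreasing and continuous.

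*The equation.* Since $\Phi(z,b(z))=0$, the inner integral in (1.1) equals $q(z)$. So (1.1) is the identity $Kq\equiv1$.

*Uniqueness.* Let $\tilde b$ be a positive nondecreasing solution, and let $H(z)=q(z)+\Phi(z,\tilde b(z))$ be its inner integral. Then
$$
\int_x^{\overline x}H(z)\,\frac{s(dz)}{\psi^2(z)}=\frac1{\psi(x)}=\int_x^{\overline x}q(z)\,\frac{s(dz)}{\psi^2(z)},\qquad x\in\mathcal I .\tag{3.1}
$$
Differentiating gives $H=q$ almost everywhere. Hence $\tilde b=b$ on a dense set $D$. For $z_1<x<z_2$ with $z_1,z_2\in D$, monotonicity gives $b(z_1)\le\tilde b(x)\le b(z_2)$. Let $z_1,z_2\to x$. By continuity of $b$, we obtain $\tilde b(x)=b(x)$. ∎

**Remark 3.4.** Assumption 2.1 costs no generality. If (1.1) has a solution, then the first equality in (3.1) expresses $1/\psi(x)$ as the tail of a convergent integral. Hence $\psi(a)\to\infty$ as $a\uparrow\overline x$. By (2.2), $T_a\uparrow\infty$ almost surely, which is Assumption 2.1.

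The proof of the main theorem is now complete. The base capacity process, from which [8] starts, can be recovered from it. The following corollary gives the existence of that process and its identification with $b(X)$ (cf. [8, Proposition 3.4 and Theorem 3.9]). The uniqueness argument follows Bank and El Karoui [4, Theorem 1].

**Corollary 3.5.** *In addition to Assumptions 2.1 and 2.2, suppose that $\zeta=\infty$ almost surely and that $R[\pi_c(\cdot,c)]$ is finite for every $c>0$. Then $l=b(X)$ satisfies, for every stopping time $\tau$,*
$$
\mathbb E_x\Big\{\int_\tau^\infty e^{-rt}\pi_c\Big(X(t),\sup_{\tau\le u<t}l(u)\Big)dt\,\Big|\,\mathcal F_\tau\Big\}=e^{-r\tau}.\tag{3.2}
$$
*Up to indistinguishability, it is the only positive optional solution whose paths satisfy $\limsup_{u\downarrow t}l(u)\le l(t)$ for all $t$.*

*Proof.* Let $M(t)=\max_{u\le t}X(u)$ and
$$
I(\lambda)=\mathbb E_x\int_0^\infty e^{-rt}\pi_c\big(X(t),\lambda b(M(t))\big)\,dt .
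$$
Since $b$ is continuous and nondecreasing, the strong Markov property reduces (3.2) for $l=b(X)$ to showing $I(1)=1$ for every $x$.

Fix $\lambda\in(1,2)$. Choose $x=a_0<a_1<\cdots\uparrow\overline x$ with $b(a_{k+1})\le\lambda b(a_k)$, and write $\tau_k=T_{a_k}$. For $\tau_k\le t<\tau_{k+1}$ we have $\lambda b(M(t))\ge b(a_{k+1})$ and $b(M(t))/\lambda\le b(a_k)$. Restart the process at $\tau_k$. Parts (ii) and (i) of Proposition 3.2 give, respectively,
$$
\begin{aligned}
\mathbb E_x\int_{\tau_k}^{\tau_{k+1}}e^{-rt}\pi_c\big(X(t),\lambda b(M(t))\big)dt
&\le\mathbb E_x\{e^{-r\tau_k}-e^{-r\tau_{k+1}}\}\\
&\le\mathbb E_x\int_{\tau_k}^{\tau_{k+1}}e^{-rt}\pi_c\big(X(t),b(M(t))/\lambda\big)dt .
\end{aligned}
$$
Summing over $k$ yields $I(\lambda)\le1\le I(1/\lambda)$. The integrands are dominated by $e^{-rt}\pi_c(X(t),b(x)/2)$, so letting $\lambda\downarrow1$ gives $I(1)=1$.

Now let $l$ and $l'$ be two solutions in the stated class. For a finite stopping time $\tau$ and $c>0$, put
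$$
A=\{l(\tau)<c<l'(\tau)\},\qquad \rho=\inf\{t\ge\tau:l(t)>c\}.
$$
On $A$ we have $\rho>\tau$. The supremum of $l$ over $[\tau,t)$ is at most $c$ when $t\le\rho$, and it equals the supremum over $[\rho,t)$ when $t>\rho$. The supremum of $l'$ over $[\tau,t)$ is at least $l'(\tau)$, and at least its supremum over $[\rho,t)$. Subtract (3.2) at $\rho$ from (3.2) at $\tau$ and integrate over $A$, first for $l$ and then for $l'$:
$$
\begin{aligned}
\mathbb E_x\Big\{\mathbf 1_A\int_\tau^\rho e^{-rt}\pi_c(X(t),c)\,dt\Big\}
&\le\mathbb E_x\big\{\mathbf 1_A(e^{-r\tau}-e^{-r\rho})\big\}\\
&\le\mathbb E_x\Big\{\mathbf 1_A\int_\tau^\rho e^{-rt}\pi_c(X(t),l'(\tau))\,dt\Big\}.
\end{aligned}
$$
Since $\pi_c(y,\cdot)$ is strictly decreasing, $\mathbb P_x(A)=0$. Letting $c$ range over the positive rationals and exchanging $l$ and $l'$ gives $l(\tau)=l'(\tau)$ almost surely. By the optional section theorem, optional processes that agree almost surely at every finite stopping time are indistinguishable. ∎

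## 4. Explicit boundaries

By Theorem 3.3, computing $b$ only requires solving (1.2), and monotonicity of the result is automatic. Let $\mathcal I=(0,\infty)$, suppose that Assumption 2.1 holds, and put
$$
A_p(x)=\int_0^xy^p\psi(y)\,m(dy),\qquad p\ge0 .
$$
The three diffusions treated in [8] have the following data.

| Diffusion | $\psi(x)\,m(dx)/dx$ | $q(x)$ |
|---|---|---|
| Geometric Brownian motion, $dX=\mu X\,dt+\sigma X\,dW$ | $2\sigma^{-2}x^{\theta-1}$ | $\gamma_1x^\theta$ |
| Three-dimensional Bessel process | $2x\sinh(\sqrt{2r}\,x)$ | $\sqrt{2r}\,x\cosh(\sqrt{2r}\,x)-\sinh(\sqrt{2r}\,x)$ |
| CEV process, $dX=rX\,dt+\sigma X^{1-\gamma}dW$, $0<\gamma\le\frac12$ | $2\sigma^{-2}x^{2\gamma-1}e^{rx^{2\gamma}/(\gamma\sigma^2)}$ | $e^{rx^{2\gamma}/(\gamma\sigma^2)}$ |

In the first row, $\gamma_1$ is the positive root of $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma=r$, and $\theta=\gamma_1+2\mu/\sigma^2-1$.

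### 4.1. Cobb–Douglas profit

Let $\pi(x,c)=x^\alpha c^\beta/(\alpha+\beta)$ with $\alpha,\beta\in(0,1)$. Then (1.2) gives
$$
b(x)=\Big(\frac{\beta}{\alpha+\beta}\,\frac{A_\alpha(x)}{q(x)}\Big)^{1/(1-\beta)} .
$$
The three rows of the table yield Propositions 4.1, 4.3 and 4.4 of [8].

### 4.2. CES profit

Let $\pi(x,c)=(x^{1/n}+c^{1/n})^n$ with an integer $n\ge2$, and let $r>\kappa=1$. Expand $\pi_c(y,c)=(1+(y/c)^{1/n})^{n-1}$ in (1.2) and use $q=q(0+)+rA_0$. It follows that $f=b(x)^{-1/n}$ is the unique positive root of
$$
\sum_{k=1}^{n-1}\binom{n-1}{k}A_{k/n}(x)\,f^k=q(0+)+(r-1)A_0(x).
$$
This gives the equations in Propositions 4.6–4.8 of [8]. For the first two diffusions $q(0+)=0$. For the CEV process, which is killed at $0$, we have $q(0+)=1$. After multiplication by $\sigma^2/2$, this is the additional constant in Proposition 4.8 of [8].

## References

Statement numbers for [1], [6], [7] and [9] refer to the arXiv versions.

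[1] Alvarez E., L. H. R. and Matomäki, P. (2017). Expected supremum representation of a class of single boundary stopping problems. arXiv:1703.05094.

[2] Baldursson, F. M. and Karatzas, I. (1997). Irreversible investment and industry equilibrium. *Finance Stoch.* **1** 69–89.

[3] Bank, P. and Baumgarten, C. (2010). Parameter-dependent optimal stopping problems for one-dimensional diffusions. *Electron. J. Probab.* **15** 1971–1993.

[4] Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* **32** 1030–1067.

[5] Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, Basel.

[6] Christensen, S., Salminen, P. and Ta, B. Q. (2013). Optimal stopping of strong Markov processes. *Stochastic Process. Appl.* **123** 1138–1159. arXiv:1203.4726.

[7] Crocce, F. and Mordecki, E. (2014). Explicit solutions in one-sided optimal stopping problems for one-dimensional diffusions. *Stochastics* **86** 491–509. arXiv:1302.0712.

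[8] Ferrari, G. (2015). On an integral equation for the free-boundary of stochastic, irreversible investment problems. *Ann. Appl. Probab.* **25** 150–176. arXiv:1211.0412.

[9] Ferrari, G. and Salminen, P. (2016). Irreversible investment under Lévy uncertainty: an equation for the optimal boundary. *Adv. in Appl. Probab.* **48** 298–314. arXiv:1411.2395.

[10] Itô, K. and McKean, H. P. (1974). *Diffusion Processes and Their Sample Paths*. Springer, Berlin.

[11] Karatzas, I. (1984). Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.* **12** 173–192.

[12] Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.
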